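\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\B}{\mathcal{B}}

\begin{document}
\title{A short proof of the solution bounds for B tensor complementarity problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Song and Mei that bounds the non-zero solutions of a B tensor complementarity problem strictly from below in terms of the principal diagonal entries. All three of their bounds follow from the definition of a B tensor and one application of H\"older's inequality to a row. The proof needs neither operator norms nor strict semi-positivity. It works for every order and every $p$-norm with $p>1$, and gives the best constant. Furthermore, we show directly that the solution set is non-empty and bounded, with two-sided bounds in the $1$-norm that are attained for each B tensor. Finally, we recover the diagonal bounds for operator norms, eigenvalues and $Z$-eigenvalues.
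\vspace{3mm}

\noindent{\bf Key words:}\hspace{2mm} B tensor, Tensor complementarity problem, H\"older's inequality, Upper and lower bounds, Eigenvalue.
\vspace{3mm}

\noindent{\bf AMS subject classifications (2010):}\hspace{2mm} 90C33, 15A69, 15A42, 15A60
\end{abstract}

\section{Introduction}

The tensor complementarity problem is obtained from the linear complementarity problem by replacing the linear map with a homogeneous polynomial map. Its study goes back to Song and Qi \cite{SQ2015,SQ2017}. A basic question is how the entries of the tensor control the size of the solutions.

Answers are known for several classes of tensors. See Song and Yu \cite{SY2016} and Song and Qi \cite{SQ5} for strictly semi-positive tensors, Deb, Dutta and Das \cite{DDD} for P tensors, and Xu, Gu and Huang \cite{XGH} and Cui et al.\ \cite{CZ} for tensors with a generalized diagonal dominance. B tensors were introduced in \cite{SQ2015} as the higher order counterpart of the B matrices of Pe\~na \cite{P2001}. For this class, Song and Mei \cite{SM} showed that the solution set is non-empty and bounded. Their main theorem \cite[Theorem 4.6]{SM} gives strict lower bounds for the $\infty$-norm, the $2$-norm and, when the order $m$ is even, the $m$-norm of a non-zero solution.

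The proof in \cite{SM} has four stages. It quotes inequalities between the entries of a B tensor from \cite{SQ2015} and deduces strict semi-positivity. It then estimates the norms of two nonlinear operators by separate computations. Finally, it inserts these estimates into the solution bounds of \cite{SQ5}.

In this paper, we replace the last three stages by one line, namely \eqref{key}. The $i$th component of $\B x^{m-1}$ is the inner product of the $i$th row of $\B$ with a vector whose $p$-norm is exactly $\|x\|_p^{m-1}$. H\"older's inequality therefore handles all the norms at once, and strictness comes from the row alone. Only one inequality from the first stage is needed, and we prove it from the definition. Thus the complete proof of the main theorem consists of Lemma \ref{lem21} and the proof of Theorem \ref{main}.

The ingredients are known. The statement of Lemma \ref{lem21} is due to Song and Qi \cite[Section 5]{SQ2015}, and applying H\"older's inequality row by row is a classical way to bound a matrix. The closest earlier argument we know is the proof of \cite[Theorem 3.1]{DDD}, stated for even order P tensors. It combines feasibility with absolute row sums, which corresponds to the first two steps of \eqref{key} for $p=\infty$. It does not treat the other two norms. In Section 3, we examine a largest component of a solution, as in \cite{SM,CZ}. We also subtract a constant from each row, as is customary for B matrices and B tensors \cite{P2001,YC}, and we take this constant to be the row mean. The fixed point argument there is the standard one for complementarity problems \cite[Chapter 2]{FP}.

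In Section 3, we prove that the solution set is non-empty and give an explicit upper bound for it. In Section 4, we prove the main theorem, independently of Section 3, and show that our constant is optimal. We then derive the operator norm and eigenvalue bounds of \cite{SM}, and show that the bound for $E$-eigenvalues does not hold for general complex eigenvectors.

\section{Preliminaries and basic facts}

Throughout, $m,n\geq2$ and $[n]=\{1,\cdots,n\}$. The condition $n\geq 2$ is implicit in \cite{SM}, since for $n=1$ the strict inequalities of the main theorem become equalities.

Let $\B=(b_{i_1\cdots i_m})$ be a real tensor of order $m$ and dimension $n$. For $\alpha=(i_2,\cdots,i_m)\in[n]^{m-1}$ and $x\in\mathbb{C}^n$, write $b_{i\alpha}=b_{ii_2\cdots i_m}$ and $x_\alpha=x_{i_2}\cdots x_{i_m}$. The $i$th row of $\B$ is the vector $b_i=(b_{i\alpha})_\alpha$, which has $n^{m-1}$ entries. The vector $\B x^{m-1}$ is given by
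$$(\B x^{m-1})_i=\sum_\alpha b_{i\alpha}x_\alpha,\qquad i\in[n].$$
For the usual $p$-norms we have
\begin{equation}\label{power}
\|(x_\alpha)_\alpha\|_p=\|x\|_p^{m-1},\qquad 1\leq p\leq\infty.
\end{equation}
This is clear for $p=\infty$, and for finite $p$ it follows by expanding $(\sum_j|x_j|^p)^{m-1}$. We write $e=(1,\cdots,1)^\top$ and $t_+=\max\{t,0\}$. The positive part $y_+$ and the power $y^{[r]}$ of a vector $y$ are taken componentwise.

Given $q\in\mathbb{R}^n$, a solution of the tensor complementarity problem $TCP(\B,q)$ is a vector $x\in\mathbb{R}^n$ with
\begin{equation}\label{tcp}
x\geq0,\qquad q+\B x^{m-1}\geq0,\qquad x^\top(q+\B x^{m-1})=0.
\end{equation}
The principal diagonal entries and the row means of $\B$ form two vectors $d$ and $c$:
$$d_i=b_{ii\cdots i},\qquad c_i=\frac1{n^{m-1}}\sum_\alpha b_{i\alpha}.$$

\begin{definition}(Song and Qi \cite{SQ2015})
$\B$ is a B tensor if, for every $i\in[n]$,
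$$c_i>0\quad\mbox{and}\quad c_i>b_{i\alpha}\ \mbox{ for all }\alpha\neq(i,\cdots,i).$$
\end{definition}

\begin{lemma}\label{lem21}
Let $\B$ be a B tensor. Then $|b_{i\alpha}|<d_i$ whenever $\alpha\neq(i,\cdots,i)$.
\end{lemma}

\begin{proof}
The deviations of a row from its mean add up to zero. So $d_i-c_i$ is the sum of the positive numbers $c_i-b_{i\gamma}$ over $\gamma\neq(i,\cdots,i)$. Since $b_{i\alpha}$ is the difference of the two positive numbers $c_i$ and $c_i-b_{i\alpha}$, we get
\[|b_{i\alpha}|<c_i+(c_i-b_{i\alpha})\leq d_i.\qedhere\]
\end{proof}

The remaining notions are needed only at the end of Section 4.

\begin{definition}(Qi \cite{Q2005})
Let $z\in\mathbb{C}^n$ be non-zero.
\begin{itemize}
\item[(i)] If $\B z^{m-1}=\lambda z^{[m-1]}$, then $\lambda$ is an eigenvalue of $\B$.
\item[(ii)] If $\B z^{m-1}=\mu z$ and $z^\top z=1$, then $\mu$ is an $E$-eigenvalue of $\B$. It is a $Z$-eigenvalue if $z$ can be chosen real.
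\end{itemize}
\end{definition}

For real $x\neq0$, the two operators studied in \cite{SM} are
$$T_\B(x)=\|x\|_2^{2-m}\B x^{m-1}\quad\mbox{and, for even $m$,}\quad F_\B(x)=(\B x^{m-1})^{[\frac1{m-1}]}.$$
Their norms $\|T_\B\|_p$ and $\|F_\B\|_p$ are the maxima of $\|T_\B(x)\|_p$ and $\|F_\B(x)\|_p$ on the sphere $\|x\|_p=1$.

\section{The solution set is non-empty and bounded}

The following is a quantitative form of the strict semi-positivity of B tensors \cite[Theorem 3.1]{SM}.

\begin{theorem}\label{thm31}
Let $\B$ be a B tensor, and let $x_k$ be a largest component of a vector $x\geq0$. Then $(\B x^{m-1})_k\geq c_k\|x\|_1^{m-1}$.
\end{theorem}

\begin{proof}
Since $\sum_\alpha x_\alpha=\|x\|_1^{m-1}$ and $\sum_\alpha(c_k-b_{k\alpha})=0$, we have
$$(\B x^{m-1})_k-c_k\|x\|_1^{m-1}=\sum_\alpha(c_k-b_{k\alpha})(x_k^{m-1}-x_\alpha).$$
The term $\alpha=(k,\cdots,k)$ vanishes, and in every other term both factors are non-negative.
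\end{proof}

This gives \cite[Corollary 3.3]{SM} with an explicit bound.

\begin{corollary}\label{cor32}
Let $\B$ be a B tensor and $q\in\mathbb{R}^n$. Then $TCP(\B,q)$ has a solution, and every solution $x$ satisfies
$$\|x\|_1^{m-1}\leq\max_{i\in[n]}\frac{(-q_i)_+}{c_i}.$$
\end{corollary}

\begin{proof}
The bound is trivial for $x=0$. Otherwise a largest component $x_k$ is positive, so \eqref{tcp} and Theorem \ref{thm31} give $-q_k=(\B x^{m-1})_k\geq c_k\|x\|_1^{m-1}$.

For existence, put $f(x)=q+\B x^{m-1}$ and choose $R>0$ with $q_i+c_iR^{m-1}>0$ for all $i$. By Brouwer's fixed point theorem, the continuous self-map of $[0,R]^n$ defined by
$$G(x)_i=\min\{R,(x_i-f_i(x))_+\}$$
has a fixed point $x$. If $x_k=R$ for some $k$, then $f_k(x)\geq q_k+c_kR^{m-1}>0$ by Theorem \ref{thm31}. This gives $G(x)_k<R$, a contradiction. Hence $x_i=(x_i-f_i(x))_+$ for all $i$. That is, $\min\{x_i,f_i(x)\}=0$ for all $i$, which is \eqref{tcp}.
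\end{proof}

\section{Diagonal bounds for B tensors}

We now prove the main theorem. Statements (i)--(iii) are those of Song and Mei \cite[Theorem 4.6]{SM}, except that (iii) no longer requires $m$ to be even.

\begin{theorem}\label{main}
Let $\B$ be a B tensor and let $x$ be a non-zero solution of $TCP(\B,q)$. Then, for $1<p\leq\infty$,
\begin{equation}\label{allp}
\|(-q)_+\|_p<n^{(m-1)(1-\frac1p)}\|d\|_p\|x\|_p^{m-1}.
\end{equation}
In particular,
\begin{itemize}
\item[(i)] $\dfrac{\|(-q)_+\|_\infty}{n^{m-1}\max_{i\in[n]}b_{ii\cdots i}}<\|x\|_\infty^{m-1}$;
\item[(ii)] $\dfrac{\|(-q)_+\|_2}{n^{\frac{m-1}2}\left(\sum_{i=1}^nb_{ii\cdots i}^2\right)^{\frac12}}<\|x\|_2^{m-1}$;
\item[(iii)] $\dfrac{\|(-q)_+\|_m}{n^{\frac{(m-1)^2}m}\left(\sum_{i=1}^nb_{ii\cdots i}^{\frac m{m-1}}\right)^{\frac{m-1}m}}<\|x\|_m^{m-1}$.
\end{itemize}
\end{theorem}

\begin{proof}
Define $s\in[1,\infty)$ by $\frac1p+\frac1s=1$. For every $i\in[n]$,
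\begin{equation}\label{key}
(-q_i)_+\leq\Big|\sum_\alpha b_{i\alpha}x_\alpha\Big|\leq\|b_i\|_s\|x\|_p^{m-1}<n^{\frac{m-1}s}d_i\|x\|_p^{m-1}.
\end{equation}
The first step follows from $q+\B x^{m-1}\geq0$. The second is H\"older's inequality with \eqref{power}. The third holds because $x\neq0$ and, by Lemma \ref{lem21}, one of the $n^{m-1}\geq2$ entries of $b_i$ equals $d_i$ while the others have smaller modulus.

Taking the $p$-norm over $i$ gives \eqref{allp}. The choices $p=\infty$ and $p=2$ are (i) and (ii). The choice $p=m$ gives (iii), because $\|d\|_m\leq\|d\|_{m/(m-1)}$.
\end{proof}

The constant in \eqref{allp} cannot be lowered for any $m$, $n$ or $p$, even for symmetric tensors.

\begin{example}
Let $0\leq t<1$, and let $\B$ have principal diagonal entries $1$ and all other entries $t$. Put $x=e$ and $q=-\B e^{m-1}$. Then $\B$ is a B tensor, $x$ solves $TCP(\B,q)$, and the ratio of the two sides of \eqref{allp} tends to $1$ as $t\to1$.
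\end{example}

\begin{proof}
Every row has mean $c_1=t+(1-t)n^{1-m}>t$, so $\B$ is a B tensor. The vector $x$ is a solution because $q+\B x^{m-1}=0$. The left side of \eqref{allp} is $c_1n^{m-1+\frac1p}$, the right side is $n^{m-1+\frac1p}$, and $c_1\to1$.
\end{proof}

At the endpoint $p=1$, the same argument gives a lower bound of the same form as the upper bound of Section 3.

\begin{corollary}\label{cor42}
Let $\B$ be a B tensor. Then every solution $x$ of $TCP(\B,q)$ satisfies
$$\max_{i\in[n]}\frac{(-q_i)_+}{d_i}\leq\|x\|_1^{m-1}\leq\max_{i\in[n]}\frac{(-q_i)_+}{c_i}.$$
For each $\B$, each of the two bounds is attained by a non-zero solution for some $q$.
\end{corollary}

\begin{proof}
The first two steps of \eqref{key}, with $p=1$ and $s=\infty$, give the lower bound, since $\|b_i\|_\infty=d_i$. The upper bound is Corollary \ref{cor32}. Any $x\geq0$ is a solution for $q=-\B x^{m-1}$. The choice $x=(1,0,\cdots,0)^\top$ has $-q_1=d_1$ and gives equality on the left. The choice $x=e$ has $-q=n^{m-1}c$ and gives equality on the right.
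\end{proof}

The operator norm and eigenvalue bounds in \cite[Theorems 4.1, 4.2 and 4.4]{SM} were not used above, but they too have short proofs. By Lemma \ref{lem21} and \eqref{power},
\begin{equation}\label{one}
|(\B z^{m-1})_i|\leq d_i\|z\|_1^{m-1}\qquad\mbox{for all }z\in\mathbb{C}^n,\ i\in[n].
\end{equation}
If $z_j\neq0$, then \eqref{one} is strict for every $i\neq j$, because of the term $\alpha=(j,\cdots,j)$.

\begin{theorem}\label{thm43}
Let $\B$ be a B tensor and $1\leq p\leq\infty$. Then
\begin{itemize}
\item[(i)] $n^{\frac m2-\frac1p}\|c\|_p\leq\|T_\B\|_p<n^{\frac m2-\frac1p}\|d\|_p$;
\item[(ii)] $n^{1-\frac1p}\|c^{[\frac1{m-1}]}\|_p\leq\|F_\B\|_p<n^{1-\frac1p}\|d^{[\frac1{m-1}]}\|_p$ if $m$ is even.
\end{itemize}
\end{theorem}

\begin{proof}
The lower bounds follow by homogeneity from $T_\B(e)=n^{\frac m2}c$ and $F_\B(e)=nc^{[\frac1{m-1}]}$. Now let $\|x\|_p=1$. From \eqref{one}, $\|x\|_1\leq\sqrt n\|x\|_2$ and $\|x\|_1\leq n^{1-\frac1p}$, we get
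$$\aligned
|T_\B(x)_i|&\leq n^{\frac{m-2}2}d_i\|x\|_1\leq n^{\frac m2-\frac1p}d_i,\\
|F_\B(x)_i|&\leq d_i^{\frac1{m-1}}\|x\|_1\leq n^{1-\frac1p}d_i^{\frac1{m-1}}.
\endaligned$$
Each line is strict for at least one $i$, which suffices when $p<\infty$. When $p=\infty$, each line is strict for all $i$: at the first step if $x$ has at least two non-zero components, and at the second step otherwise. Taking $p$-norms at a maximizing $x$ gives the upper bounds.
\end{proof}

\begin{theorem}\label{thm44}
Let $\B$ be a B tensor, of even or odd order. Then
\begin{itemize}
\item[(i)] $|\lambda|<\Big(\sum_{i=1}^nd_i^{\frac1{m-1}}\Big)^{m-1}$ for every eigenvalue $\lambda$ of $\B$;
\item[(ii)] $|\mu|<n^{\frac m2-1}\sum_{i=1}^nd_i\leq n^{\frac m2}\max_{i\in[n]}d_i$ for every $Z$-eigenvalue $\mu$ of $\B$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) For an eigenvector $z$, \eqref{one} gives $|\lambda|^{\frac1{m-1}}|z_i|\leq d_i^{\frac1{m-1}}\|z\|_1$, strictly for some $i$. Sum over $i$ and divide by $\|z\|_1$.

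(ii) There is a real $z\neq0$ with $T_\B(z)=\mu z$, so $|\mu|\leq\|T_\B\|_1$. Now apply Theorem \ref{thm43} (i).
\end{proof}

In \cite[Theorem 4.4]{SM}, the bound (ii) is stated for all $E$-eigenvalues. The last example shows that it can fail when the eigenvector is not real.

\begin{example}
Let $m=6$ and $n=2$, and let $\B$ be the diagonal tensor with $d=(9,16)^\top$. Then $\B$ is a B tensor with the $E$-eigenvalue $144$, whereas $n^{\frac m2-1}(d_1+d_2)=100$.
\end{example}

\begin{proof}
The row means are positive and the off-diagonal entries vanish, so $\B$ is a B tensor. For $z=(2,\sqrt{-3})^\top$ we have $z^\top z=1$ and $\B z^5=(9z_1^5,16z_2^5)^\top=144z$.
\end{proof}

\end{document}
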